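# The rank of MIONet on the forced pendulum: Sharp doubly exponential bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

MIONet represents an operator of several input functions as a sum of $p$ products, in which each branch net sees only one input. Jin, Meng and Lu proved that this architecture is universal. Here we determine how large $p$ must be for their first benchmark, the pendulum $u''=-f_1\sin u+f_2$. For uniform approximation on the $C^s$ ball of radius $A$, at a small fixed accuracy, the optimal rank satisfies $\log\log p=\sqrt A/(2s+3)+O(\log A)$. Their construction gives the coefficient $1/s$, so it can be improved to $1/(2s+3)$ and no further. For independent Matérn inputs of smoothness $\nu$ and root mean square error $\epsilon$, we prove that $\log\log p\sim\frac{\sqrt2\,\kappa}{2\nu+3}(\log\frac1\epsilon)^{1/4}$, where $\kappa$ is given by a variational formula. Thus MIONet has no algebraic convergence rate for this real-analytic operator, whatever its branch and trunk nets are. A DeepONet with concatenated inputs does have such a rate. We also show that polynomial rank suffices for the Gaussian covariance kernel of the original experiments.

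## 1 Introduction

Neural operators are used in scientific machine learning as surrogates for the solution maps of differential equations. Many such maps depend on several functions, such as a coefficient and a force. One can concatenate these functions and pass them to the single branch net of a DeepONet [11]. One can also assign a branch net to each function and multiply the outputs. The second design is MIONet, proposed by Jin, Meng and Lu [5], who proved its universality by covering each input set with small balls. In their experiments it outperformed the concatenated DeepONet.

Quantitative theory has followed. Weihs and Schaeffer [15] obtained upper and lower bounds for classes of Lipschitz two-input operators, and found essentially the same minimax complexity for separable and concatenated networks. Yang et al. [16] proved upper bounds for any number of Sobolev inputs. Algebraic rates are impossible uniformly over classes of finitely smooth operators, both for neural operators [9] and for Wiener–Hermite expansions [1]. Under quantitative holomorphy assumptions, algebraic rates do hold for Gaussian inputs [4]. For individual equations, there are algebraic lower bounds on the ranks of some parametric diffusion problems [2], and efficient DeepONets for the pendulum with one input [8].

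These results leave open the cost of separating the inputs of a given equation. A lower bound over a class says nothing about a particular solution operator, and analytic operators are usually expected to be easy.

In this work we determine this cost for the first example in [5],

$$
u''=-f_1(t)\sin u+f_2(t),\quad t\in[0,1],\qquad u(0)=u'(0)=0,\qquad \mathcal G(f_1,f_2)=u. \tag{1}
$$

The optimal rank is doubly exponential, and we find the leading constant in the second exponent, both on Hölder balls and under Matérn measures. The cause is instability. Fine oscillations of $f_1$ and $f_2$ interact through a very small inner product, and an inverted pendulum amplifies this inner product until its sign decides the direction of fall.

Section 2 presents the lower and upper bounds. Section 3 draws consequences for other architectures, and Section 4 concludes.

## 2 Approximation theory

We write $\|\cdot\|$ for the norm of $C[0,1]$. A *model of rank $p$* is a map

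$$
\tilde{\mathcal G}(f_1,f_2)=\sum_{j=1}^p g_j^1(f_1)\,g_j^2(f_2)\,u_j, \tag{2}
$$

with arbitrary Borel functionals $g^i_j$ on $C[0,1]$ and $u_j\in C[0,1]$. This includes the default MIONet of [5], whose bias adds one term. Let $p(K,\epsilon)$ be the least rank for which $\|\mathcal G-\tilde{\mathcal G}\|\le\epsilon$ on $K\times K$. Let $p_\mu(\epsilon)$ be the least rank for which $\mathbb E\|\mathcal G-\tilde{\mathcal G}\|_{L^2}^2\le\epsilon^2$, when $f_1,f_2$ are independent with law $\mu$.

Positive constants $c,C$ may change from line to line. They depend only on fixed data, such as the smoothness and the measure.

We isolate a finite-dimensional obstruction in Section 2.1 and describe the inputs in Section 2.2. The main theorems are in Section 2.3. Sections 2.4 and 2.5 give the lemmas behind the lower and upper bounds. Proofs are collected in Appendix A.

### 2.1 Thresholds of bilinear forms on finite-dimensional spaces

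Let $\Omega\subset\mathbb R^m$ have standard Gaussian measure at least $1/2$. We write $\mathbb E_\Omega$ and $\|\cdot\|_\Omega$ for the expectation and the $L^2$ norm with respect to independent standard Gaussian vectors $a,b$ conditioned to lie in $\Omega$. Consider a Borel function

$$
S(a,b)=S_1(a)+S_2(b)+\sum_{j=1}^m d_ja_jb_j,\qquad d_j\ge1. \tag{3}
$$

**Lemma 1.** *Suppose that $|S|\le U$ on $\Omega^2$, where $U\ge1$. There is $\sigma$ with $|\sigma|\le U+2$ for which the following holds. Let $F$ be a Borel function on $\Omega^2$ with $|F|\le B$, where $B\ge 1$, and suppose that, for both signs,*

$$
\pm F\ge1\quad\text{wherever}\quad \pm(\sigma-S)\in[1,2].
$$

*If $\tilde F=\sum_{j\le p}x_j(a)y_j(b)$ and $\|F-\tilde F\|_\Omega\le c/U$, then*

$$
p\ge c\,(UB)^{-2}\exp(cm/B^2).
$$

*Here $c$ is an absolute constant.*

This is a Gaussian version of the approximate rank bounds for Boolean threshold matrices due to Razborov [13] and Sherstov [14], and we use the trace norm duality found there. We need this version because the terms $S_i$, the weights $d_j$, and the values of $F$ away from the threshold will be outside our control.

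### 2.2 Input spaces and amplification

For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\|f\|_{C^s}$ be the maximum of $\|f\|,\dots,\|f^{(k)}\|$ and the $\alpha$-Hölder seminorm of $f^{(k)}$. Denote the closed ball of radius $R$ by $K_R^s$. For $0<\delta\le R$, it can be split into

$$
\exp\big(C(R/\delta)^{1/s}\big) \tag{4}
$$

sets of diameter at most $\delta$ in $C[0,1]$, and this order is sharp for small $\delta/R$ [7]. For inputs bounded by $R\ge1$, equation (1) gives $\|u\|\le R$, $\|u'\|\le2R$ and

$$
\|\mathcal G(f_1,f_2)-\mathcal G(\bar f_1,\bar f_2)\|\le e^{\sqrt R}\big(\|f_1-\bar f_1\|+\|f_2-\bar f_2\|\big). \tag{5}
$$

A *Matérn measure* of smoothness $\nu>0$ is the law on $C[0,1]$ of a centered stationary Gaussian process with spectral density proportional to $(l^{-2}+\omega^2)^{-\nu-1/2}$. Its samples belong to $C^s$ for every $s<\nu$. Its Cameron–Martin space $H$ consists of the restrictions to $[0,1]$ of the functions $\mathcal B*\zeta$, $\zeta\in L^2(\mathbb R)$, with the quotient norm, where $\mathcal B>0$ is a rescaled Bessel potential kernel. Thus $H=H^{\nu+1/2}(0,1)$ with equivalent norms.

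We use three facts about a centered Gaussian measure $\mu$ on $C[0,1]$ with covariance $\Gamma$ [3].

- **Fernique's theorem.** An almost surely finite measurable seminorm exceeds $R$ with probability at most $Ce^{-cR^2}$.
- **Large deviations.** For closed $E$, $\limsup_{A\to\infty}A^{-2}\log\mu(AE)\le-\frac12\inf_{f\in E\cap H}\|f\|_H^2$.
- **The Cameron–Martin formula.** If $\varphi=\sum_i c_i\Gamma(\cdot,t_i)$ is a finite sum with $\|\varphi\|_H=1$, then $\ell(f)=\sum_i c_if(t_i)$ is standard normal. For Borel $\Phi\ge0$ we have $\mathbb E\,\Phi(f)=\mathbb E[\Phi(f-A\varphi)e^{A\ell(f)-A^2/2}]$.

Amplification is measured by the following WKB estimates.

**Property 1 (Amplification).**

(i) *Fix a strictly positive $\varphi\in C[0,1]$. Let $y''=A\varphi y+1$, $y(0)=y'(0)=0$, and put $Y=y(1)$. As $A\to\infty$,*

$$
(1-o(1))\sqrt A\int_0^1\sqrt\varphi\le\log Y\le C\sqrt A .
$$

(ii) *Let $y_f''=(|f|+1)y_f$, $y_f(0)=y_f'(0)=1$. As $R\to\infty$, uniformly for $f\in K^s_R$,*

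$$
\log y_f(1)\le\int_0^1\sqrt{|f|}+o(\sqrt R).
$$

### 2.3 Main theorems: The optimal rank

**Theorem 1.** *For every $s>0$ there is $\epsilon_0>0$ such that, for each fixed $\epsilon\in(0,\epsilon_0]$,*

$$
\log\log p(K^s_A,\epsilon)=\frac{\sqrt A}{2s+3}+O(\log A),\qquad A\to\infty .
$$

The construction in [5, Lemma 1] uses one branch output for each point of a $\delta$-net, where $\delta$ comes from the modulus of continuity of $\mathcal G$. In $C[0,1]$, the best such $\delta$ is $e^{-\sqrt A}A^{O(1)}$, by (5) and Step 4 in the proof of Lemma 2. By (4), that construction therefore has $\log\log p=\sqrt A/s+O(\log A)$. Theorem 1 gives the optimal replacement for the coefficient $1/s$.

The next theorem fixes the input distribution and lets the error tend to zero.

**Theorem 2.** *Let $\mu$ be a Matérn measure of smoothness $\nu>0$, and put*

$$
\kappa=\sup_{\|f\|_H\le1}\int_0^1\sqrt{|f(t)|}\,dt\in(0,\infty).
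$$

*Then*

$$
\lim_{\epsilon\to0}\frac{\log\log p_\mu(\epsilon)}{(\log(1/\epsilon))^{1/4}}=\frac{\sqrt2\,\kappa}{2\nu+3}.
$$

Equivalently, the best error at rank $p$ is

$$
\exp\Big(-(1+o(1))\frac{(2\nu+3)^4}{4\kappa^4}(\log\log p)^4\Big),
$$

which decays more slowly than every power of $p$. This holds for every finite $\nu$. The experiments in [5] use a kernel with entire samples, for which the answer is different.

**Theorem 3.** *If $\mu$ is centered Gaussian with covariance $\exp(-(t-t')^2/2l^2)$, then $p_\mu(\epsilon)\le\epsilon^{-C}$ for small $\epsilon$.*

### 2.4 Detailed analysis

The lower bounds come from placing the threshold of Lemma 1 inside $\mathcal G$. Fix $s>0$, $M>0$, a strictly positive $\varphi\in C[0,1]$, and a nonzero $\psi\in C_c^\infty(0,1)$. For $mh\le1$, define

$$
\psi_j(t)=h^{s+2}\psi(t/h-j+1),\qquad \Psi_a=\sum_{j=1}^ma_j\psi_j .
$$

We consider the inputs

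$$
f_1=-A\varphi-v_1-\Psi_a'',\qquad f_2=v_2+\Psi_b''+\lambda . \tag{6}
$$

The term $-A\varphi$ makes $u=0$ unstable. The continuous functions $v_i$ form an arbitrary background, and the constant $\lambda$ nearly balances the pendulum. Let $Y$ be as in Property 1.

**Lemma 2.** *For large $A$ there are $h\le e^{-c\sqrt A}$ and $m\le \min(1/h,e^{C\sqrt A})$ with the following property. Let $\|v_1\|,\|v_2\|\le M$, and let $\Omega\subset[-A,A]^m$ have Gaussian measure at least $1/2$. There is an interval $I\subset[-C,C]$ of length at least $e^{-C\sqrt A}$ such that, if for some $\lambda\in I$ a model of rank $p$ satisfies*

$$
\sup_{a,b\in\Omega}\|\mathcal G-\tilde{\mathcal G}\|\le c
\qquad\text{or}\qquad
\mathbb E_\Omega\|\mathcal G-\tilde{\mathcal G}\|^2_{L^2}\le e^{-C\sqrt A}
$$

*on the inputs (6), then $\log p\ge A^{-7}Y^{1/(2s+3)}$.*

The exponent has a simple origin. A bump in $f_2$ displaces the pendulum by $h^{s+2}$. A simultaneous bump in $f_1$, of height $h^s$ and width $h$, converts this displacement into an impulse of size $h^{2s+3}$. The impulse becomes visible when $Yh^{2s+3}$ is of order one.

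### 2.5 View through the projective tensor product

Universality is explained in [5] by the injective tensor product. To bound the rank we use the projective one. For a real matrix $X$ on a finite product $\mathcal N_1\times\mathcal N_2$, put

$$
\|X\|_\pi=\inf\Big\{\sum_k\|x_k\|_\infty\|y_k\|_\infty:\ X=\sum_kx_k\otimes y_k\Big\}.
$$

This norm dominates the entries and is submultiplicative for the entrywise product. It does not increase under restriction to a rectangle, or under extension by zero from a rectangle. Functions of matrices are always taken entrywise.

We call $K_1\times K_2$ *$(P,\delta)$-separable* if, for all $t\in[0,1]$ and all finite $\mathcal N_i\subset K_i$, the matrix $\mathcal G(f_1,f_2)(t)$ is entrywise within $\delta$ of a matrix of projective norm at most $P$.

**Lemma 3.** *Let $R\ge2$, $P\ge1$ and $0<\epsilon\le1$. Let $K_1,K_2\subset K_R^s$ be compact, with $K_1\times K_2$ being $(P,\epsilon/4)$-separable. Then some model of rank at most $P^2(e^{\sqrt R}/\epsilon)^C$ has uniform error at most $\epsilon$ on $K_1\times K_2$. Its branch functionals are bounded and continuous, and its output is bounded by $R+1$ for all inputs.*

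The proof is Maurey's sampling argument. The corresponding relation between factorization norms and approximate rank of matrices appears in [10].

**Lemma 4.** *Let $R\ge2$, $0<\epsilon\le1$ and $K_1,K_2\subset K^s_R$. If $y_f(1)\le\Lambda$ for all $f\in K_1$, then $K_1\times K_2$ is $(P,\epsilon/4)$-separable with*

$$
\log P\le CR^3\Lambda^{1/(2s+3)}\log(R\Lambda/\epsilon).
$$

We first split the inputs into $e^{Cm}$ rectangles, on which their interaction has size $m^{-2s-2}$. Polynomials of degree about $m$ then resolve the interaction to precision $m^{-2s-3}$. This gain of one power of $m$ is analogous to the gain of quantum algorithms for integration [12] and initial value problems [6].

## 3 Consequences for operator regression methods

**Realization by networks.** Continuous functionals can be approximated uniformly on compact sets by ReLU networks of finitely many point values, as in [5]. Bounded continuous functionals can also be approximated in $L^2(\mu)$ by such networks. Replacing the factors in (2) does not change the rank. Hence actual MIONets attain the ranks in Theorems 1–3.

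**Comparison with DeepONet.** Concatenation removes one exponential. The proof emulates a numerical scheme, an approach also used in [8].

**Theorem 4.** *For $R\ge2$ and $0<\epsilon\le1$, a ReLU DeepONet with concatenated point values and at most $(e^{\sqrt R}/\epsilon)^C$ weights has uniform error at most $\epsilon$ on $K^s_R\times K^s_R$. For Matérn inputs and small $\epsilon$, at most $\epsilon^{-C}$ weights give root mean square error at most $\epsilon$.*

**Other separable methods.** The lower bounds do not depend on the presence of a shared trunk net.

**Corollary 1.** *The lower bounds in Theorems 1 and 2 hold for all maps $\sum_{j\le p}g_j(f_1)U_j(f_2)$, where $g_j$ is a Borel functional and $U_j$ is a Borel map into $C[0,1]$. They also hold with the inputs exchanged. In particular, they bound:*

(i) *the number of outputs of each branch net in the high-rank MIONet of [5], and of the parameter network in the multiple neural operator of [15];*

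(ii) *the number of terms in a Wiener–Hermite approximation, for any coordinates chosen separately for the two inputs;*

(iii) *the number of training samples in kernel regression with a product kernel $k_1(f_1,\bar f_1)k_2(f_2,\bar f_2)$, including the Gaussian radial kernel on concatenated point values.*

## 4 Conclusions

We have determined $\log\log p$ to leading order for the optimal rank $p$ of MIONet on the two-input pendulum, both on Hölder balls and for Matérn inputs. The covering construction of [5] can be improved substantially, but the rank remains doubly exponential, while a concatenated DeepONet is exponentially smaller. Real analyticity of the operator, together with any finite smoothness of Gaussian inputs, does not ensure an algebraic rate for separable models.

These results are asymptotic, and the upper bounds for MIONet count products rather than all weights. Theorem 2 is driven by rare inputs that invert the pendulum. It does not conflict with the experiments in [5], which have moderate accuracy and fall under Theorem 3. Future work could determine the transition between Theorems 2 and 3 for infinitely smooth inputs that are not analytic.

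## Appendix A. Proofs

### Proof of Property 1

Let $y,y'\ge0$ on an interval of length $1/n$, and let $\omega>0$. Differentiation shows that $y+y'/\omega$ grows by a factor of at most $e^{\omega/n}$ if $y''\le\omega^2y$, and at least $e^{\omega/n}$ if $y''\ge\omega^2y$. Split $[0,1]$ into equal intervals $J_1,\dots,J_n$.

(i) Fix $n$ and take $\omega_k^2=A\min_{J_k}\varphi$. Changing from $\omega_k$ to $\omega_{k+1}$ costs a constant factor. Also $y(1/n)\ge1/(2n^2)$ and $Y\ge(y+y'/n)(1-1/n)$. Therefore

$$
\log Y\ge\frac1n\sum_{k=2}^{n-1}\omega_k-C(n).
$$

Let $A\to\infty$ and then $n\to\infty$. The upper bound follows by comparison with the constant coefficient $A\|\varphi\|$.

(ii) Take $n=\lceil R^{1/4}\rceil$ and $\omega_k^2=1+\max_{J_k}|f|$. Then

$$
\log y_f(1)\le\log2+n\log(R+1)+\frac1n\sum_k\omega_k .
$$

For $t\in J_k$ we have $\omega_k\le\sqrt{|f(t)|}+1+\sqrt{Rn^{-\min(s,1)}}$, which proves the claim. ∎

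### Proof of Lemma 1

Let $T$ be the operator with kernel $e^{i\omega xy}$ on $L^2$ of the standard Gaussian measure on $\mathbb R$. For independent standard normals $x,x',y,y'$,

$$
\|T\|_{\rm op}^4\le\operatorname{tr}\big((T^*T)^2\big)=\mathbb E\,e^{i\omega(x-x')(y-y')}=(1+4\omega^2)^{-1/2}.
$$

Operator norms multiply under tensor products. Multiplication by $e^{i\omega S_i}$ is unitary, and conditioning on $\Omega$ costs a factor of at most $2$. The trace norm of $\tilde F$ is at most $\sqrt p\,\|\tilde F\|_\Omega$. Hence

$$
|\mathbb E_\Omega[\tilde Fe^{i\omega S}]|\le2\sqrt p\,\|\tilde F\|_\Omega\,(1+4\omega^2)^{-m/8}. \tag{7}
$$

Let $Q=\sup_x\mathbb P_\Omega(S\in[x,x+\frac12])$, so that $Q\ge1/(5U)$. Choose $\sigma$ with $\mathbb P_\Omega(\sigma-S\in[\frac54,\frac74])\ge Q/2$. Then $|\sigma|\le U+2$.

Fix a smooth odd function $\chi$, supported in $1\le|x|\le2$, nonnegative for $x>0$, and equal to $1$ on $[\frac54,\frac74]$. The hypothesis on $F$ gives $\mathbb E_\Omega[F\chi(\sigma-S)]\ge Q/2$.

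Fix a Schwartz function $k$ with $0\le\hat k\le1$ and $\hat k=1$ on $[-1,1]$. For $0<\tau\le1/2$, put $\chi_0=\chi*(\tau k(\tau\,\cdot))$ and $\chi_1=\chi-\chi_0$. Since $\int\chi=0$,

$$
|\chi_0(x)|\le C\tau^2(1+\tau|x|)^{-2}.
$$

Summing over intervals of length $1/2$ gives $\mathbb E_\Omega|\chi_0(\sigma-S)|\le C\tau Q$.

The transform $\hat\chi_1$ vanishes on $[-\tau,\tau]$ and has $L^1$ norm at most $C$. In the term containing $\chi_1$, replace $F$ by $\tilde F$ and apply Fourier inversion and (7). We obtain

$$
Q/2\le CB\tau Q+C\|F-\tilde F\|_\Omega+C\sqrt p\,\|\tilde F\|_\Omega\,e^{-m\tau^2/4}.
$$

For $\tau=c/B$ with $c$ small, the first two terms total at most $Q/4$. Since $\|\tilde F\|_\Omega\le2B$, the lemma follows. ∎

### Proof of Lemma 2

Put $\theta=c_0/Y$, where $c_0$ is fixed in Step 4. Define $h,m,\eta$ by

$$
h^{2s+3}\int(\psi')^2=2\theta,\qquad m=\lfloor A^{-2}/h\rfloor,\qquad\eta=Ah^{s+2}.
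$$

Property 1 gives $e^{-C\sqrt A}\le h\le e^{-c\sqrt A}$. The bumps have disjoint supports in $[0,A^{-2}]$ and satisfy $\int(\psi_j')^2=2\theta$. For large $A$ and $a\in[-A,A]^m$, we have $\|\Psi_a''\|\le1$ and $\|\Psi_a\|\le C\eta$.

**Step 1: A linear problem.** Let $q,k$ be continuous, with $cA\le q\le CA$. Consider the following problem for a function $w$ and a number $\lambda$:

$$
w''=qw+k+\lambda,\qquad w(0)=w'(0)=w(1)=0. \tag{8}
$$

Let $W''=qW$, $W(1)=0$ and $\int W=1$. Then $W$ is nonnegative, convex and decreasing, with $W'(1)<0$. The solution of the initial value problem in (8) satisfies $-W'(1)w(1)=\int W(k+\lambda)$. Thus (8) has a unique solution, and

$$
\lambda=-\int Wk,\qquad|\lambda|\le\|k\|,\qquad\|w\|\le C\|k\|/A. \tag{9}
$$

The last bound is the maximum principle.

Suppose that $k=\Theta''$ with $\Theta(0)=\Theta'(0)=0$. Then $w-\Theta+\Theta(1)t^2$ solves (8) with forcing $q(\Theta-\Theta(1)t^2)+2\Theta(1)$. By (9) and the equation,

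$$
\|w\|\le C\|\Theta\|,\qquad\|w-\Theta\|_{C^2}\le CA\|\Theta\|. \tag{10}
$$

We also need bounds on $W$. Convexity gives $W(0)\ge2$. Taylor's formula for $W(1)=0$ gives $\|W'\|=|W'(0)|\le W(0)+\|q\|$. Hence $W\ge W(0)/2$ on $[0,1/(4\|q\|)]$, and so $W(0)\le8\|q\|$. For large $A$,

$$
W\ge1\ \text{ on }[0,A^{-2}],\qquad\|W\|_{C^2}\le CA^2. \tag{11}
$$

**Step 2: Balanced trajectories.** Put $q_a=A\varphi+v_1+\Psi_a''$ and $k_b=v_2+\Psi_b''$. For $a,b\in[-A,A]^m$, there is a unique pair $(u_{ab},\lambda_{ab})$ with $\|u_{ab}\|\le1$ and

$$
u_{ab}''=q_a\sin u_{ab}+k_b+\lambda_{ab},\qquad u_{ab}(0)=u_{ab}'(0)=u_{ab}(1)=0.
$$

For existence, send $\zeta$ in the unit ball of $C[0,1]$ to the solution of (8) with $q=q_a\sin\zeta/\zeta$ and $k=k_b$. By (9), this is a continuous compact map of the ball into itself. Schauder's theorem gives a fixed point, with

$$
\|u_{ab}\|\le C/A,\qquad\|u_{ab}\|_{C^2}\le C,\qquad|\lambda_{ab}|\le C. \tag{12}
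$$

The difference of two balanced trajectories solves (8), with $q$ equal to $q_a$ times a mean value of cosine lying in $[\frac12,1]$. Thus (9) gives uniqueness and continuous dependence on $(a,b)$.

For $u_{ab}-u_{a0}$ the forcing is $\Psi_b''$. For $u_{a0}-u_{00}$ it is $\Psi_a''\zeta$, where now $\zeta=\sin u_{00}$. The second primitive of the latter is

$$
\Psi_a\zeta-2\int_0^t\Psi_a\zeta'+\int_0^t(t-x)\Psi_a(x)\zeta''(x)\,dx=O(\eta).
$$

Applying (10) to both differences gives

$$
\|u_{ab}-u_{00}\|\le C\eta,\qquad u_{ab}-u_{a0}=\Psi_b+r_{ab},\qquad\|r_{ab}\|_{C^2}\le CA\eta. \tag{13}
$$

**Step 3: The balancing force contains an inner product.** Put $\Delta=u_{ab}-u_{a0}-u_{0b}+u_{00}$, and define $\lambda_\Delta$ in the same way. Expanding the sines about $u_{00}$ and using (13), we get

$$
\Delta''=(q_0\cos u_{00})\Delta+\Psi_a''\,(\cos u_{00})(\Psi_b+r_{ab})+O(A\eta^2)+\lambda_\Delta .
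$$

Let $W$ correspond to $q=q_0\cos u_{00}$, and put $V=W\cos u_{00}$. This function does not depend on $a,b$. By (11) and (12), $V\ge1/2$ on $[0,A^{-2}]$ and $\|V\|_{C^2}\le CA^2$. From (9) and integration by parts,

$$
\begin{aligned}
\lambda_\Delta&=\sum_ja_jb_j\int V(\psi_j')^2-\frac12\int V''\Psi_a\Psi_b-\int\Psi_a(Vr_{ab})''+O(A\eta^2)\\
&=\sum_ja_jb_j\int V(\psi_j')^2+O(A^3\eta^2).
\end{aligned}
$$

Each coefficient in the sum is at least $\theta$, while $A^3\eta^2=O(A^5h\theta)=o(\theta)$. Therefore a continuous function $S$ of the form (3) satisfies

$$
|\lambda_{ab}/\theta-S(a,b)|\le\tfrac14,\qquad|S|\le U:=C/\theta. \tag{14}
$$

**Step 4: The fall.** Let $u$ solve (1) for the inputs (6), with $\lambda=\lambda_{ab}+\tau$ and $0<|\tau|\le3\theta$. The function $w=(u-u_{ab})/\tau$ has zero initial data. By (12),

$$
w''=(A\varphi+\rho)w+1,\qquad|\rho|\le C+CA\tau^2w^2 .
$$

We claim that, for $y$ as in Property 1(i),

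$$
y/2\le w\le3y/2. \tag{15}
$$

Integrating $y'y''\ge cAyy'$ gives $y'\ge c\sqrt A\,y$, and hence $\int y^2\le CY^2/\sqrt A$. For $t\ge x$, let $G(t,x)$ solve $\partial_t^2G=A\varphi(t)G$ with initial data $(0,1)$ at $t=x$. Positivity gives

$$
y(t)\ge G(t,x)y'(x)\ge c\sqrt A\,G(t,x)y(x).
$$

As long as $|w|\le2y$ on $[0,t]$, Duhamel's formula yields

$$
|w-y|(t)\le\frac{Cy(t)}{\sqrt A}\int_0^1(1+A\tau^2y^2)\le C\big(A^{-1/2}+c_0^2\big)y(t).
$$

This $C$ is independent of $c_0$. Choose $c_0$ small and then $A$ large, so that the last expression is at most $y(t)/2$. Since $w/y\to1$ as $t\to0$, continuity proves (15).

**Step 5: The rank.** Take $\sigma$ from Lemma 1 and put $I=\theta[\sigma-\frac14,\sigma+\frac14]$. Its location and length are as claimed. Let $\lambda\in I$ and $\pm(\sigma-S)\in[1,2]$. By (14), $\pm\tau/\theta\in[\frac12,\frac52]$, so (15) gives $\pm(u-u_{ab})\ge\theta y/4$.

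Since $Y\le y'(1)\le1+CA\int y$, we have $\int y\ge cY/A$. Using $u_{ab}(1)=0$ and (13), we obtain a constant $c_1>0$ with

$$
\pm u(1)\ge c_0/4,\qquad\pm\int_0^1(u-u_{00})\ge c_1/A.
$$

For all $a,b$ we also have $\|u\|\le CA$.

Let $\tilde u$ be the output of the model. If its uniform error is at most $c_0/8$, apply Lemma 1 to $F=\tilde F=8\tilde u(1)/c_0$. In the mean square case, apply it to

$$
F=\frac A{c_1}\int(u-u_{00}),\qquad\tilde F=\frac A{c_1}\int(\tilde u-u_{00}).
$$

Here $\|F-\tilde F\|_\Omega\le c/U$ if the constant in the error hypothesis is large enough, because $\log U=O(\sqrt A)$. In both cases $B\le CA^2$ and $\tilde F$ has rank at most $p+1$. Thus

$$
\log(p+1)\ge cmA^{-4}-C\sqrt A .
$$

Finally, $m\ge cA^{-2}Y^{1/(2s+3)}$ and $Y\ge e^{c\sqrt A}$, which gives the stated bound. ∎

### Proof of Lemma 3

Put $\delta=\epsilon e^{-\sqrt R}/16$. By (4), choose $\delta$-nets $\mathcal N_i\subset K_i$ with $\log|\mathcal N_i|\le C(R/\delta)^{1/s}$. Following the construction in [5], define for $f\in\mathcal N_i$

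$$
\chi^i_f(x)=\frac{(2\delta-\|x-f\|)_+}{\max\{\delta,\ \sum_{\bar f\in\mathcal N_i}(2\delta-\|x-\bar f\|)_+\}} .
$$

These continuous functions sum to $1$ on $K_i$ and to at most $1$ everywhere. Let $e_k$ be the hat functions on a uniform time grid with $\lceil8R/\epsilon\rceil$ intervals.

At the $k$th node, the solution matrix is within $\epsilon/4$ of $P\,\mathbb E[x\otimes y]$, for a random pair of vectors bounded by $1$. Take $n=\lceil CP^2\epsilon^{-2}\log(2|\mathcal N_1||\mathcal N_2|)\rceil$ independent samples. By Hoeffding's inequality and a union bound, some sample average $X_k$ of $P\,x\otimes y$ is within $\epsilon/2$ of the solution matrix. Define

$$
\tilde{\mathcal G}(f_1,f_2)=\sum_k\sum_{f\in\mathcal N_1}\sum_{\bar f\in\mathcal N_2}X_k(f,\bar f)\,\chi_f^1(f_1)\,\chi^2_{\bar f}(f_2)\,e_k .
$$

Each $k$ contributes at most $n$ products, which gives the stated rank. The output is bounded by $R+1$. By (5), moving the inputs to net points costs at most $\epsilon/4$. Interpolation in time costs at most another $\epsilon/4$. ∎

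### Proof of Lemma 4

Fix $t$ and finite sets $\mathcal N_i\subset K_i$. Put

$$
N=\lceil8R\rceil,\quad m=\lceil(20R^3\Lambda)^{1/(2s+3)}+4R\rceil,\quad r=10R^2m^{-2s-2},\quad\varrho=\frac1{2R\Lambda}.
$$

Then $r\le1$ and $r\le m\varrho$. Let $t_k=kt/N$. States $(u,u')$ are measured in the maximum norm.

**Step 1: One time step.** Fix a real state $z$ at time $t_k$, and let $Z(f_1,f_2)$ be the resulting state at $t_{k+1}$. We claim that $\mathcal N_1\times\mathcal N_2$ splits into at most $e^{Cm}$ rectangles, on each of which

$$
\|Z_i-\bar z_i\|_\pi\le r,\qquad i=1,2, \tag{16}
$$

where $\bar z$ is the value of $Z$ at one point of the rectangle.

The second primitive of $f_2$ based at $t_k$ lies in $K_R^{s+2}$. By (4), we can form $e^{Cm}$ rectangles on which $f_1$ varies by at most $Rm^{-s}$ and this primitive varies by at most $Rm^{-s-2}$. Fix one rectangle and a point $(\bar f_1,\bar f_2)$ in it. On $[t_k,t_{k+1}]$, write the solutions for $(\bar f_1,\bar f_2)$, $(f_1,\bar f_2)$, $(\bar f_1,f_2)$ and $(f_1,f_2)$ as

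$$
\bar u,\qquad\bar u+\alpha,\qquad\bar u+\beta,\qquad v+\Delta,\qquad\text{where }v=\bar u+\alpha+\beta .
$$

Thus $\alpha$ depends only on $f_1$, and $\beta$ only on $f_2$. The interval has length at most $1/(8R)$, so the integral equations give $|\alpha|\le2Rm^{-s}$ and $|\beta|\le2Rm^{-s-2}$. Subtracting the four equations gives

$$
\begin{aligned}
\Delta''&=-f_1[\sin(v+\Delta)-\sin v]-\rho,\\
\rho&=(f_1-\bar f_1)[\sin(\bar u+\beta)-\sin\bar u]+f_1\operatorname{Im}\big[e^{i\bar u}(e^{i\alpha}-1)(e^{i\beta}-1)\big].
\end{aligned}
$$

At each time, $\rho$ is a sum of three products of a function of $f_1$ and a function of $f_2$, and $\|\rho\|_\pi\le10R^3m^{-2s-2}=Rr$.

The addition formulas give $\|\sin v\|_\pi,\|\cos v\|_\pi\le2$. By the power series of $\sin\Delta$ and $\cos\Delta-1$,

$$
\|\sin(v+\Delta)-\sin v\|_\pi\le2\big(e^{\|\Delta\|_\pi}-1\big).
$$

Hence $\|\Delta''\|_\pi\le4R\|\Delta\|_\pi+Rr$ while $\|\Delta\|_\pi\le1$. Integrating from zero initial data shows that $\|\Delta\|_\pi,\|\Delta'\|_\pi\le r/4$ throughout the interval.

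The values of $\alpha,\alpha',\beta,\beta'$ at $t_{k+1}$ lie in $[-1,1]$, and each depends on one input. Subdivide the rectangle so that each of them varies by at most $r/4$. This takes at most $(9/r)^4\le m^C$ subrectangles and proves (16).

**Step 2: The remaining evolution.** Let $\Phi_k(z)$ be the matrix of values $u(t)$ obtained from the state $z$ at time $t_k$. Perturb a real state by a complex vector of norm at most $\varrho$. While $|w|\le1/R$, the resulting difference $w$ of solutions satisfies

$$
|w''|\le|f_1|(e^{|w|}-1)\le(|f_1|+1)|w|.
$$

Since $y_{f_1},y'_{f_1}\ge1$, comparison gives $|w|\le\varrho\Lambda=1/(2R)$. Thus $\Phi_k$ is holomorphic on the $\varrho$-neighborhood of $\mathbb R^2$. Within distance $\varrho$ of a real $z$, its entries are bounded by $2|z|+R+1$.

For real $\bar z$ with $|\bar z|\le4N$, expand in Chebyshev polynomials:

$$
\Phi_{k+1}(\bar z+r\xi)=\sum_{i,j\ge0}E_{ij}\,T_i(\xi_1)T_j(\xi_2),\qquad\xi\in[-1,1]^2. \tag{17}
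$$

The Bernstein ellipse with parameter $1+1/m$ lies within $1/m\le\varrho/r$ of $[-1,1]$. Cauchy's estimate therefore bounds the entries of $E_{ij}$ by $CR(1+1/m)^{-i-j}$. Keeping only $i,j<D$ causes an error of at most $CRm^2e^{-D/(2m)}$.

**Step 3: Backward induction.** Let $\mathcal C(P,\delta)$ be the set of matrices entrywise within $\delta$ of a matrix of projective norm at most $P$. This set is closed, convex and symmetric. Put $b_0=0$ and $b_{k+1}=(1+1/N)b_k+2$, so that $b_k\le4N$ for $k\le N$. We construct $P_k,\delta_k$ such that

$$
\Phi_k(z)\in\mathcal C(P_k,\delta_k)\qquad\text{for real }z\text{ with }|z|\le b_k .
$$

We may start with $P_N=4N$ and $\delta_N=0$.

Assume the assertion for $k+1$. Let $|z|\le b_k$, and take a rectangle from Step 1. The square $\bar z+r[-1,1]^2$ lies in the ball of radius $b_{k+1}$. Each $E_{ij}$ is an integral of $\Phi_{k+1}$ over this square against a signed measure of total variation at most $4$. Hence $E_{ij}\in\mathcal C(4P_{k+1},4\delta_{k+1})$.

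On the rectangle, $\Phi_k(z)$ is obtained by substituting $X=(Z-\bar z)/r$ entrywise for $\xi$ in (17). By (16), the entries of $T_j(X_i)$ are bounded by $1$. The Chebyshev recurrence gives $\|T_j(X_i)\|_\pi\le3^j$. After truncating and summing over the disjoint rectangles, we may take

$$
P_k=e^{Cm}9^DP_{k+1},\qquad\delta_k=4D^2\delta_{k+1}+CRm^2e^{-D/(2m)} .
$$

Thus $\delta_0\le CRm^2(5D^2)^Ne^{-D/(2m)}$. This is at most $\epsilon/4$ for $D=\lceil C'mN\log(mN/\epsilon)\rceil$ with $C'$ large. Finally, $\log P_0\le CN(m+D)$ and $m\le CR\Lambda^{1/(2s+3)}$. Since $\Phi_0(0)$ is the solution matrix, the lemma follows. ∎

### Proof of Theorem 1

For the upper bound, apply Lemmas 3 and 4 with $R=A$ and $\Lambda=e^{\sqrt{A+1}}$.

For the lower bound, take $\varphi=1$, $v_1=-1$, $v_2=0$ and $\Omega=[-A,A]^m$ in Lemma 2. The Gaussian measure of $\Omega$ is at least $1-2me^{-A^2/2}\ge1/2$. Scale $\psi$ so that $\|\Psi_a''\|_{C^s}\le\max_j|a_j|$ for all $h\le1$, which is possible because the supports are disjoint. For large $A$ we also have $\|\Psi_a''\|\le CAh^s\le1$ on $\Omega$. Hence the inputs (6) belong to $K^s_A$. Here $Y=(\cosh\sqrt A-1)/A$, and Lemma 2 gives the claim. ∎

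### Proof of Theorem 2

Write $L=\log(1/\epsilon)$.

**Lower bound.** Fix $0<\kappa'<\kappa$. Replacing $\mathcal B*\zeta$ by $\mathcal B*|\zeta|$ shows that strictly positive functions suffice in the definition of $\kappa$. Finite combinations of the functions $\Gamma(\cdot,t)$ are dense in $H$, and $H$ embeds continuously in $C[0,1]$. We can therefore choose such a combination $\varphi>0$ with $\|\varphi\|_H=1$ and $\int\sqrt\varphi>\kappa'$. Let $\ell$ be its functional in the Cameron–Martin formula.

Take $s=\nu$. For every integer $k\ge0$, disjointness of the supports gives

$$
\|\Psi_a''\|_{H^k(\mathbb R)}^2\le C_kh^{2\nu+1-2k}|a|_2^2 .
$$

By interpolation, $\|\Psi_a''\|_H\le C|a|_2$ uniformly in $h$. Scale $\psi$ and choose $c_2>0$ so that $(x,a)\mapsto c_2x+\Psi_a''$ is a contraction from $\mathbb R^{m+1}$ to $H$.

If $\mathcal T:\mathbb R^d\to H$ is a linear contraction, then $\mu$ is the law of $v+\mathcal T\xi$, where $\xi$ is standard Gaussian and $v$ is an independent centered Gaussian element of $C[0,1]$. To see this, take the singular values $\tau_j\le1$ of $\mathcal T$ and its singular vectors in $H$. The coordinates of $\mu$ along these vectors are independent standard normals, independent of the remainder. Split each into independent parts with variances $\tau_j^2$ and $1-\tau_j^2$.

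We can thus write the independent inputs as

$$
f_1=-v_1-\Psi_a'',\qquad f_2=v_2+\Psi_b''+c_2x,
$$

where $v_1,v_2,a,b,x$ are independent and $a,b,x$ are standard Gaussian. Jensen's inequality gives $\mathbb E\|v_i\|\le\mathbb E\|f_1\|$. Both $\ell(v_1)$ and $\ell(\Psi_a'')$ have variance at most $1$.

Apply Lemma 2 with $M=4\mathbb E\|f_1\|$ and $A=2\sqrt L-5$. By the inequalities of Markov and Chebyshev, the event

$$
\mathcal E=\{\|v_1\|\le M,\ \|v_2\|\le M,\ |\ell(v_1)|\le2\}
$$

has probability at least $1/4$. For large $A$, the set $\Omega=\{a\in[-A,A]^m:|\ell(\Psi_a'')|\le2\}$ has Gaussian measure at least $1/2$.

Suppose that $\log p<A^{-7}Y^{1/(2\nu+3)}$. For each $(v_1,v_2)$ in $\mathcal E$ and each $\lambda$ in the corresponding interval $I$, Lemma 2 shows that the conditional mean square error on (6) exceeds $e^{-C\sqrt A}$. The density of $\lambda=c_2x$ is bounded below on $[-C,C]$. On $\mathcal E\cap\{a\in\Omega\}$ we have $\ell(f_1)\ge-4$. The Cameron–Martin formula in $f_1$ and Fubini's theorem now give

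$$
\mathbb E\|\mathcal G-\tilde{\mathcal G}\|_{L^2}^2\ge c\,e^{-A^2/2-4A-C\sqrt A}>e^{-A^2/2-5A}>\epsilon^2 .
$$

Hence $\log p_\mu(\epsilon)\ge A^{-7}Y^{1/(2\nu+3)}$. Apply Property 1(i), note that $\sqrt A\sim\sqrt2L^{1/4}$, and let $\kappa'\uparrow\kappa$.

**Upper bound.** Fix $0<s<\nu$ and $0<\gamma<1/2$. By Fernique's theorem, we can take $R=C\sqrt L$ with $\mu(K_R^s)\ge1-\epsilon^3$. Put $A=2(1+\gamma)\sqrt L$ and

$$
K_1=\Big\{f\in K^s_R:\int\sqrt{|f|}\le\kappa\sqrt A\Big\},\qquad K_2=K^s_R .
$$

Every element of $H$ in the closed set $\{f:\int\sqrt{|f|}\ge\kappa\}$ has $H$-norm at least $1$. By large deviations, the complement of $K_1\times K_2$ has probability at most $\epsilon^{2+2\gamma}$ for small $\epsilon$.

Property 1(ii) allows $\log\Lambda=\kappa\sqrt A+o(L^{1/4})$. Lemmas 3 and 4 give a model with error at most $\epsilon/2$ on $K_1\times K_2$ and

$$
\log\log p\le\frac{\kappa\sqrt{2(1+\gamma)}+o(1)}{2s+3}\,L^{1/4}.
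$$

Elsewhere its error is at most $R+1+\|f_1\|+\|f_2\|$. All moments of $\|f_i\|$ are finite, so Hölder's inequality bounds the contribution of the complement by $C_\gamma R^2\epsilon^{2+\gamma}=o(\epsilon^2)$. Let $\gamma\downarrow0$ and $s\uparrow\nu$. ∎

### Proof of Theorem 3

The samples are restrictions of the entire functions $e^{-z^2/2l^2}\sum_k\xi_k(z/l)^k/\sqrt{k!}$, with independent standard normals $\xi_k$. Let $K\subset C[0,1]$ consist of the functions with a holomorphic extension bounded by $R$ on $|z|<2$. This is a compact subset of $K_R^1$. Fernique's theorem gives $\mu(K)\ge1-\epsilon^3$ for $R=C\sqrt{\log(1/\epsilon)}$.

Put $\delta=e^{-2\sqrt R}$. The $k$th Taylor coefficient of an element of $K$ is at most $R2^{-k}$ in modulus. Truncating and rounding the coefficients splits $K$ into $\exp(C\log^2(R/\delta))\le e^{CR}$ sets of diameter at most $\delta$.

On a product of two such sets, fix a reference pair $(\bar f_1,\bar f_2)$ with solution $\bar u$. The difference $w=u-\bar u$ satisfies

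$$
w''=-f_1[\sin(\bar u+w)-\sin\bar u]-(f_1-\bar f_1)\sin\bar u+f_2-\bar f_2 .
$$

On any finite subrectangle, $\|w''\|_\pi\le2R\|w\|_\pi+2\delta$ while $\|w\|_\pi\le1$. Therefore $\|w\|_\pi\le\delta e^{\sqrt{2R}}<1$ on $[0,1]$. Summing over the rectangles shows that $K\times K$ is $(e^{CR},0)$-separable. Apply Lemma 3 with error $\epsilon/2$, and bound the contribution of the complement as in Theorem 2. ∎

### Proof of Theorem 4

In the variables $(u,u'/\sqrt R)$, the vector field of (1) has Lipschitz constant $\sqrt R$. Along an exact solution it is Hölder continuous in time, with exponent $s'=\min(s,1)$ and constant at most $CR^2$. Consider Euler's method with $n$ steps, in which $f_1\sin u$ is evaluated with error at most $1/n$. The discrete Gronwall inequality bounds its error by $CR^2e^{\sqrt R}n^{-s'}$.

Choose $n\le(e^{\sqrt R}/\epsilon)^C$ so that this bound and $2R/n$ are both at most $\epsilon/2$. By induction, the iterates stay in $|u|\le R+1$. On $[-R,R]\times[-R-1,R+1]$, a piecewise linear interpolant approximates $(f,u)\mapsto f\sin u$ within $1/n$, and it is realized by a ReLU network with $(Rn)^C$ weights.

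The branch net composes $n$ copies of the resulting step and outputs all the iterates of $u$, clipped to $[-R,R]$. The trunk net outputs the hat functions. This proves the uniform statement. For Matérn inputs, take $s<\nu$ and $R=C\sqrt{\log(1/\epsilon)}$, use error $\epsilon/2$ on the ball, and bound the complement as in Theorem 2. ∎

### Proof of Corollary 1

The proof of Lemma 2 uses the model only through $\tilde u(1)$ and $\int\tilde u$. For the stated maps, each of these is a sum of $p$ products of a function of $f_1$ and a function of $f_2$. The networks in (i) have the stated form, up to one bias term. Each Hermite monomial in (ii) and each kernel section in (iii) is one such product. ∎
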